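\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\sect}[1]{\par\bigskip\noindent\textbf{#1}\par\nopagebreak\medskip}
\newcommand{\subsect}[1]{\par\medskip\noindent\textit{#1}\par\nopagebreak\smallskip}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\par\nopagebreak\smallskip\noindent}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
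\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\title{\textbf{\Large Central limit theorems for copulas and $\Phi$-dependence without moment conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract.} This article determines when the dependence within a sum of $n$ i.i.d.\ random vectors has a limit whatever the marginal distributions are. The copula of the sum converges for all continuous margins if and only if the copula of a summand is pairwise tail independent in all four corners. The limit is then Gaussian, and each component of infinite variance becomes independent of the others. No domain of attraction is assumed. The $\Phi$-dependence measures are not continuous under this convergence, and for them we identify a stronger form of tail independence. Under it, for summands with a density, every bounded $\Phi$-dependence between $k$ groups converges to the Gaussian value determined by the directions of finite variance. So does the mutual information, if it is finite for one summand. For univariate groups, the condition is also necessary for a bounded, nondegenerate $\Phi$-dependence to converge under all absolutely continuous margins. For two variables it says that the copula density is square integrable near the four corners.

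\noindent\rule{\textwidth}{0.4pt}

\sect{1. Introduction}

Dependence is often measured between quantities that are themselves totals, such as monthly log-returns or annual claim amounts. Copulas describe dependence free of the margins, but addition does not respect this separation: the copula of a sum depends on both the copula and the margins of the summands. It is thus natural to ask what the copula of one summand says, on its own, about dependence at long horizons.

De Keyser and Gijbels (2023) quantify dependence between $k$ random vectors by $\Phi$-divergences, and obtain explicit coefficients for Gaussian copulas. Their application treats log-prices as a random walk, and ends by noting that a longer return period could be used. One would expect their Gaussian coefficients to describe long periods. However, their continuity axiom (A8), by which uniform convergence of copulas should imply convergence of the measure, is the one axiom that $\Phi$-dependence does not satisfy. They verify it only for uniformly convergent copula densities whose limit is bounded away from zero and infinity.

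Classical answers start from a limit law for the normalized sum. With a density and finite variances, Prokhorov (1952) gives the central limit theorem in total variation, see also Bally and Caramellino (2016), and Barron (1986) treats entropy. For stable limits, we refer to Ibragimov and Linnik (1971), Resnick and Greenwood (1979) and Bobkov et al.\ (2013). Chang and Chen (2024) use such limit laws to bound maximal correlations from below. All of this restricts the margins, since a general distribution belongs to no domain of attraction. For componentwise maxima, in contrast, there is a criterion involving only the copula: by Sibuya (1960), two maxima become independent exactly when there is no upper tail dependence.

In this article we prove such criteria for sums, where to our knowledge none was available. Theorem 1 shows that the copula of the sum converges for all continuous margins exactly under pairwise tail independence, and that the limit is Gaussian. Theorem 2 concerns $k$ vectors with a joint density. Under a stronger condition on the tails of the copula, it gives convergence in total variation, and hence of all bounded $\Phi$-dependence measures, and it covers the mutual information when this is finite. Theorem 3 shows that for univariate groups this condition is necessary, and that it is exactly the condition under which (A8) holds along sums for all absolutely continuous margins.

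Our proofs borrow the noise stability argument of Peres (2004), the expansion of convolution powers of Bergstr\"om (1951), and Wiener's device of localizing in frequency. Square integrability of a copula density also governs the broken sample problem of Bai and Hsing (2005) and Jiao et al.\ (2025), in which two samples are observed without their pairing. The quadratic test in the proof of Theorem 3 comes from the latter paper. For sums with a density, only the corners of the copula matter.

Section 2 introduces the two notions of tail independence. Section 3 deals with the copula of a sum, and Section 4 with its $\Phi$-dependence. A criterion for one given distribution is derived in Section 5, and Section 6 contains a short discussion. Theorems 1 to 3 are proved in the Appendix.

\sect{2. Notation and two notions of tail independence}

Let $\X=(\X_1,\dots,\X_k)$ be a random vector in $\R^q$ with continuous univariate margins, where $\X_i$ has dimension $d_i$. Applying the marginal cdf's gives $\U=(\U_1,\dots,\U_k)$, whose cdf is the copula $C$. For independent copies $\X^{(\ell)}$ of $\X$, put $\bS_n=\sum_{\ell=1}^n\X^{(\ell)}$. Its copula is $C_n$, with density $c_n$ if there is one.

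Write $P$ for the law of $\X$, $P_i$ for that of $\X_i$, and $Q=P_1\otimes\dots\otimes P_k$. Juxtaposition and powers of measures denote \emph{convolution}, and $\|\cdot\|$ is the total variation norm. Thus $P^n$ is the law of $\bS_n$, and $Q^n$ is the product of its $k$ marginal laws. The letters $K$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line.

Let $\Phi$ be convex on $(0,\infty)$ with $\Phi(1)=0$, and put $\Phi(0)=\lim_{t\downarrow0}\Phi(t)$ and $\Phi^*(0)=\lim_{t\to\infty}\Phi(t)/t$. The $\Phi$-dependence $\D_\Phi(\bS_n)$ is the $\Phi$-divergence of $P^n$ from $Q^n$. It depends only on $C_n$. If $\X$ has a density, then $P\ll Q$ and
\[
\D_\Phi(\bS_n)=\int\Phi(L_n)\,dQ^n,\qquad L_n=\frac{dP^n}{dQ^n}.
\]
We call $\D_\Phi$ \emph{bounded} if its maximal value $\Phi(0)+\Phi^*(0)$ is finite, as for the Hellinger, total variation and Jensen--Shannon distances. Then $|\Phi(t)|\le K(1+t)$. We call it \emph{nondegenerate} if $\Phi$ is strictly convex at $1$. For bounded nondegenerate $\D_\Phi$, the following standard facts hold along any subsequence (see Liese and Vajda (2006) for background):
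\begin{equation}\label{eq:facts}
\begin{gathered}
\D_\Phi(\bS_n)\to0\iff\|P^n-Q^n\|\to0,\\
\|P^n-Q^n\|\to2\ \Longrightarrow\ \D_\Phi(\bS_n)\to\Phi(0)+\Phi^*(0).
\end{gathered}
\end{equation}
The choice $\Phi(t)=t\log t$ gives the mutual information, denoted by $I$.

\begin{definition}[tail independence]
Put $u^*=\min(u,1-u)$. The copula $C$ is \emph{tail independent} if any two distinct univariate components $U,V$ of $\U$ satisfy
\[
\Prob(U^*\le\tau,\ V^*\le\tau)=o(\tau)\qquad\text{as }\tau\downarrow0.
\]
\end{definition}

\begin{definition}[strong tail independence]
Suppose that $C$ has a density. For $A\subset\{1,\dots,k\}$ with $a=|A|\ge2$, let $\mu_A$ be the law of $(\U_i)_{i\in A}$ and $\pi_A$ the product of the laws of these $\U_i$. Let $T_A(\tau)$ be the set of points at which every group $i\in A$ has a coordinate $u$ with $u^*<\tau$. Put
\[
\Delta_A(\tau)=
\begin{cases}
\displaystyle\Big(\int_{T_A(\tau)}\Big(\frac{d\mu_A}{d\pi_A}\Big)^2d\pi_A\Big)^{1/2}&\text{if }a=2,\\[3mm]
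\displaystyle\sup_{B\subset T_A(\tau),\ \pi_A(B)>0}\ \frac{\mu_A(B)}{\pi_A(B)^{1/a}}&\text{if }a\ge3.
\end{cases}
\]
The copula is \emph{strongly tail independent} between the $k$ groups if $\Delta_A(\tau)\to0$ as $\tau\downarrow0$, for every such $A$.
\end{definition}

Definition 2 does not restrict the dependence within a group. By H\"older's inequality, it holds if each $d\mu_A/d\pi_A$ has a $\pi_A$-integrable power $a/(a-1)$ on some $T_A(\tau)$. For two random variables it says precisely that the copula density is square integrable near the four corners.

\begin{example}
For univariate groups, every bounded copula density qualifies. So does every nonsingular Gaussian copula, for any grouping. Indeed, let $\boldsymbol\Sigma$ be the correlation matrix of the groups in $A$, and $\boldsymbol\Sigma_0$ its block diagonal part. The power $a/(a-1)$ is integrable if $a\boldsymbol\Sigma_0-\boldsymbol\Sigma$ is positive definite. This follows from the Cauchy--Schwarz inequality, in which nonsingularity excludes equality.

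On the other hand, for components $U,V$ of two different groups forming the set $A$, the probability in Definition 1 is at most $2\tau\Delta_A(\tau)$; compare Beare (2010). Hence Definition 2 excludes tail dependence between groups, as present in Clayton, Gumbel and Student copulas.
\end{example}

\sect{3. The copula of a sum}

The grouping plays no role in this section, so we write $\X=(X_1,\dots,X_q)$. Let $\widetilde\bR$ be the matrix with unit diagonal and, for $i\ne j$,
\[
\widetilde\bR_{ij}=
\begin{cases}
\mathrm{Corr}(X_i,X_j)&\text{if }\E X_i^2<\infty\text{ and }\E X_j^2<\infty,\\
0&\text{otherwise.}
\end{cases}
\]

\begin{theorem}
For an arbitrary copula $C$, the following are equivalent.
\begin{enumerate}
\item[(a)] $C$ is tail independent.
\item[(b)] For all continuous margins, $C_n$ converges uniformly to the Gaussian copula with correlation matrix $\widetilde\bR$.
\item[(c)] For all continuous margins, $C_n$ converges.
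\end{enumerate}
\end{theorem}

\begin{remark}
In (b), the components of $\bS_n$ need not have a nondegenerate limit under any normalization. Their Kendall's tau nevertheless tends to $(2/\pi)\arcsin\widetilde\bR_{ij}$. Note that $\widetilde\bR$ contains Pearson correlations, even when $C$ is itself Gaussian with a different parameter.
\end{remark}

\sect{4. The $\Phi$-dependence of a sum}

\subsect{4.1. The limit theorem}

Call a random vector, or its law, \emph{heavy} if no nonzero linear combination of its components has finite variance. The directions in which $\X_i$ has finite variance form a linear space. After an invertible affine map of each group, which does not change $\D_\Phi(\bS_n)$, we can therefore write $\X_i=(\Y_i,\Z_i)$. Here $\Y_i$ is centered with identity covariance matrix, $\Z_i$ is heavy, and either part may be absent. Put
\[
\Y=(\Y_1,\dots,\Y_k),\quad\Z=(\Z_1,\dots,\Z_k),\quad\bR=\mathrm{Cov}(\Y),\quad\W_n=\frac1{\sqrt n}\sum_{\ell=1}^n\Y^{(\ell)}.
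\]
Let $P_Z$ be the law of $\Z$, let $Q_Z$ be the product of the laws of the $\Z_i$, and put $\bS_n^Z=\sum_{\ell\le n}\Z^{(\ell)}$. Finally, $\D_\Phi^\N(\bR)$ is the $\Phi$-dependence between the groups of an $\N(\mathbf0,\bR)$ vector, as computed in Section 4 of De Keyser and Gijbels (2023). It is zero if at most one $\Y_i$ is present.

\begin{theorem}
Let $\X$ have a density, and let its copula be strongly tail independent between the $k$ groups. Then
\begin{equation}\label{eq:main}
\big\|\mathrm{Law}(\W_n,\bS_n^Z)-\N(\mathbf0,\bR)\otimes Q_Z^n\big\|\to0,
\end{equation}
and $\D_\Phi(\bS_n)\to\D_\Phi^\N(\bR)$ for every bounded $\D_\Phi$. If moreover $I(\X)<\infty$, then
\[
I(\bS_n)\to-\tfrac12\log\det\bR .
\]
\end{theorem}

\begin{example}
Let $(X_1,X_2)$ have a Gaussian copula with parameter in $(-1,1)$ and arbitrary marginal densities. If both variances are finite, then $I(\bS_n)$ tends to $-\frac12\log(1-\mathrm{Corr}(X_1,X_2)^2)$. Otherwise it tends to zero, however large the parameter and however irregular the marginal tails.
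\end{example}

\subsect{4.2. Necessity and the continuity axiom}

\begin{theorem}
Let $d_1=\dots=d_k=1$, let $C$ have a density, and let $\D_\Phi$ be bounded and nondegenerate. The following are equivalent.
\begin{enumerate}
\item[(a)] $C$ is strongly tail independent.
\item[(b)] For all absolutely continuous margins, $c_n$ converges in $L^1$.
\item[(c)] For all absolutely continuous margins, $\D_\Phi(\bS_n)$ converges.
\item[(d)] For all absolutely continuous margins, (A8) holds along the sums: if a subsequence of $C_n$ converges uniformly, then $\D_\Phi(\bS_n)$ converges along it to the $\Phi$-dependence of the limit.
\end{enumerate}
The limit in (b) is then the Gaussian copula density with matrix $\widetilde\bR$. If Definition 2 fails for a pair $A$, there are absolutely continuous margins, all of infinite variance, such that
\[
\liminf_{n\to\infty}\D_\Phi(\bS_n)=0,\qquad\limsup_{n\to\infty}\D_\Phi(\bS_n)=\Phi(0)+\Phi^*(0).
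\]
\end{theorem}

The conditions in Theorems 1 and 3 differ, as the next example shows.

\begin{example}
Let $c^{(j)}$ equal $8^j$ on the $8^j$ diagonal squares of side $8^{-j}$ in the unit square, and zero elsewhere. Put $c=\sum_{j\ge1}2^{-j}c^{(j)}$. By dominated convergence this copula density is tail independent, and by convexity its mutual information is finite. But $\int_{(0,\tau)^2}c^2\ge4^{-j}\lfloor8^j\tau\rfloor$ for every $j$, so Definition 2 fails. For the margins given by Theorem 3, the whole sequence $C_n$ converges to the independence copula, by Theorem 1. Still, the Hellinger dependence of $\bS_n$ comes arbitrarily close to its maximum infinitely often.
\end{example}

\sect{5. A criterion for a given distribution}

We now reduce \eqref{eq:main} to a condition that is linear in $P_Z-Q_Z$. We repeatedly use Prokhorov's theorem: if $\nu$ has a density on $\R^d$ and finite second moments, and $\gamma$ is the normal law with the same mean and covariance, then $\|\nu^n-\gamma^n\|\to0$.

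\begin{lemma}\label{lem:smooth}
Let the law $\mu$ have a density on $\R^d$, and fix $M>0$ and $j\in\{1,2\}$. Uniformly over signed measures $\rho$ on $\{|x|\le M\}$ that have $\|\rho\|\le M$ and annihilate the polynomials of degree less than $j$, we have $\|\rho\mu^n\|=O(n^{-j/2})$. If $\mu$ is heavy, the bound is $o(n^{-j/2})$. In particular,
\begin{equation}\label{eq:shift}
\|(\delta_x-\delta_0)\mu^n\|\le\epsilon_n(1+|x|)/\sqrt n\qquad(x\in\R^d),
\end{equation}
where $\epsilon_n$ is bounded, and tends to zero if $\mu$ is heavy.
\end{lemma}

\begin{proof}
Let $\nu$ be $\mu$ conditioned on a ball of mass at least $1/2$. Let $\gamma$ be the matching normal law, and $\lambda>0$ the least eigenvalue of its covariance matrix. Taylor's formula gives $\|\rho\gamma^m\|\le K(m\lambda)^{-j/2}$, where $K$ depends only on $M$. With $m=\lceil n/2\rceil$,
\[
\|\rho\nu^n\|\le\|\rho\gamma^m\|+\|\nu^m-\gamma^m\|\,\|\rho\nu^{n-m}\|.
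\]
So $b_n=n^{j/2}\sup_\rho\|\rho\nu^n\|$ satisfies $b_n\le K\lambda^{-j/2}+o(1)\,b_{\lfloor n/2\rfloor}$. Hence $b_n$ is bounded and $\limsup b_n\le K\lambda^{-j/2}$.

Since $\mu\ge\nu/2$, the law $\mu^n$ has $\nu^{\lfloor n/4\rfloor}$ as a convolution factor, apart from exponentially small mass. The same bound thus holds for $\mu$, with a larger $K$. If $\mu$ is heavy, then $\lambda\to\infty$ as the ball grows, by monotone convergence and compactness of the unit sphere. Finally, \eqref{eq:shift} follows by cutting $x$ into steps of length at most one.
\end{proof}

For a signed measure $\nu\ll Q^N$ and $s\ge1$, let $\|\nu\|_s$ be the $L^s(Q^N)$-norm of its density, where $N$ is the number of convolution factors in the expression considered. This norm is submultiplicative, because the density of a convolution is a conditional expectation of the product of the densities.

\begin{lemma}\label{lem:series}
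Let $Q$ be a law and $G$ a signed measure such that $N\|GQ^{N-1}\|\le\epsilon\le1/(4e)$ for all $N\ge1$. Then $\|(Q+G)^n-Q^n\|\le4e\epsilon$ for all $n$. The same holds with $\|\cdot\|_s$ in place of $\|\cdot\|$.
\end{lemma}

\begin{proof}
For $1\le m\le n$, put $N=\lfloor n/m\rfloor\ge n/(2m)$. Then $G^mQ^{n-m}=(GQ^{N-1})^mQ^{n-mN}$, and so
\[
\binom nm\|G^mQ^{n-m}\|\le\Big(\frac{en}m\Big)^m\Big(\frac{2m\epsilon}n\Big)^m=(2e\epsilon)^m.
\]
Sum over $m$.
\end{proof}

\begin{proposition}\label{prop:merge}
For any two laws $P,Q$ with densities on $\R^d$,
\[
\|P^n-Q^n\|\to0\iff n\|(P-Q)Q^n\|\to0.
\]
\end{proposition}

\begin{proof}
Put $G=P-Q$, and suppose that $n\|GQ^n\|\to0$. Take real Schwartz functions $H,H'$ with integral one, such that the Fourier transform of $H$ equals one on the support of that of $H'$. Let $H_\lambda$ be the measure with density $\lambda^{-d}H(x/\lambda)$, and define $H'_\lambda$ likewise. Their norms do not depend on $\lambda$, and $H'_\lambda H_\lambda=H'_\lambda$.

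Since $G$ has mass zero, $\|H_\lambda G\|\le\int\|(\delta_x-\delta_0)H_\lambda\|\,|G|(dx)\to0$ as $\lambda\to\infty$. Given $0<\epsilon\le1/(4e)$, we can therefore fix $\lambda$ such that $N\|H_\lambda GQ^{N-1}\|\le\epsilon$ for all $N$. Indeed, the hypothesis covers all large $N$ uniformly in $\lambda$, and a large $\lambda$ covers the finitely many others. By Lemma \ref{lem:series},
\[
\|H'_\lambda(P^n-Q^n)\|=\|H'_\lambda((Q+H_\lambda G)^n-Q^n)\|\le4e\epsilon\|H'_1\|.
\]
By \eqref{eq:shift}, $\|H'_\lambda\mu^n-\mu^n\|\to0$ for $\mu=P$ and $\mu=Q$. As $\epsilon$ is arbitrary, $\|P^n-Q^n\|\to0$.

Conversely, suppose that $\|P^n-Q^n\|\to0$. We have
\[
mGQ^{m-1}=P^m-Q^m-G\sum_{j=0}^{m-1}(P^j-Q^j)Q^{m-1-j}.
\]
Take $m=\lceil n/2\rceil+1$ and convolve with $Q^{\lfloor n/2\rfloor}$. For $b_n=n\|GQ^n\|$ this gives $b_n\le o(1)+o(1)\,b_{\lfloor n/2\rfloor}$, whence $b_n\to0$.
\end{proof}

\begin{proposition}\label{prop:split}
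If $(\Y,\Z)$ has a density and the whole vector $\Z$ is heavy, then
\[
\|\mathrm{Law}(\W_n,\bS^Z_n)-\N(\mathbf0,\bR)\otimes P_Z^n\|\to0.
\]
\end{proposition}

\begin{proof}
For a centered $g\in L^2(P_Z)$, symmetry gives
\[
\E\Big|\E\Big[m^{-1/2}\sum_{\ell\le m}g(\Z^{(\ell)})\,\Big|\,\bS_m^Z\Big]\Big|=\sqrt m\,\|(g\cdot P_Z)P_Z^{m-1}\|,
\]
where $g\cdot P_Z$ has density $g$ with respect to $P_Z$. This is at most $\|g\|_{L^2}$. By Lemma \ref{lem:smooth} it tends to zero if $g$ is bounded with compact support, and hence for every $g$, by approximation.

Fix a vector $u$, and put $V_m=\langle u,\W_m\rangle$ and $\sigma^2=\E V_m^2$. Taking $g(\Z)=\E[\langle u,\Y\rangle\mid\Z]$, we find that $\E[V_m\mid\bS_m^Z]\to0$ in $L^1$. The $V_m^2$ are uniformly integrable, so also $\eta_m=\E\big[\E[V_m\mid\bS_m^Z]^2\big]\to0$. If $V_m'$ is a conditionally independent copy of $V_m$ given $\bS_m^Z$, then as $t\to0$,
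\[
\E\big|\E[e^{\im tV_m}\mid\bS^Z_m]\big|^2=\E\cos\big(t(V_m-V_m')\big)=1-t^2(\sigma^2-\eta_m)+o(t^2).
\]
Split $n$ observations into blocks of size $m$ and a remainder. Conditioning on all block sums of $\Z$, instead of their total, can only increase the $L^2$-norm. With $t^2=m/n$ we obtain
\[
\limsup_{n\to\infty}\E\big|\E[e^{\im V_n}\mid\bS_n^Z]\big|^2\le e^{-\sigma^2+\eta_m}.
\]
Let $m\to\infty$. Since $\E e^{\im V_n}\to e^{-\sigma^2/2}$, it follows that $\E[e^{\im V_n}\mid\bS_n^Z]\to e^{-\sigma^2/2}$ in $L^2$.

Let $\nu_n(dw,dz)$ be the difference of the two laws in the statement. We have shown that $\|\int e^{\im\langle u,w\rangle}\nu_n(dw,\cdot)\|\to0$ for each $u$. Let $\nu_{n,\epsilon}$ be $\nu_n$ convolved in $w$ with $\N(\mathbf0,\epsilon^2\mathbf I)$. By Fourier inversion and dominated convergence, its density in $w$, which is a measure in $z$, tends to zero in norm uniformly in $w$. As $\W_n$ is tight, $\|\nu_{n,\epsilon}\|\to0$. Finally, \eqref{eq:shift} and the nonsingularity of $\bR$ give $\limsup_n\|\nu_n-\nu_{n,\epsilon}\|\le K\epsilon$.
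\end{proof}

\begin{corollary}\label{cor:crit}
Let $\X$ have a density. Then \eqref{eq:main} holds if and only if $n\|(P_Z-Q_Z)Q_Z^n\|\to0$. In that case $\D_\Phi(\bS_n)\to\D_\Phi^\N(\bR)$ for every bounded $\D_\Phi$.
\end{corollary}

\begin{proof}
If $\Z$ is absent, the condition is void and \eqref{eq:main} is Prokhorov's theorem. Otherwise, by Proposition \ref{prop:merge}, the condition means that $\|P_Z^n-Q_Z^n\|\to0$, which is clearly necessary. Assume it. The law $Q_Z$ is heavy, so by \eqref{eq:shift} shifts of order $\sqrt n$ change $Q_Z^n$, and hence $P_Z^n$, by $o(1)$ in norm. By the central limit theorem, $P_Z$ can then have no direction of finite variance. Proposition \ref{prop:split} now gives \eqref{eq:main}.

The same argument applies to the law $Q$, with $\mathbf I$ in place of $\bR$. Let $\Lambda$ be the density of $\N(\mathbf0,\bR)$ with respect to $\N(\mathbf0,\mathbf I)$. The two approximations show that $\int|L_n-\Lambda(\W_n)|\one\{|\W_n|\le M\}\,dQ^n\to0$ for every $M$. Hence
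\begin{equation}\label{eq:LR}
L_n-\Lambda(\W_n)\to0\quad\text{in }Q^n\text{-probability.}
\end{equation}
Both $L_n$ and its limit in distribution have mean one, so $L_n$ is uniformly integrable. The last claim follows from $|\Phi(t)|\le K(1+t)$.
\end{proof}

\begin{remark}
If at most one of the vectors $\X_i$ has infinite second moment, then $P_Z=Q_Z$. The bounded measures then converge for every copula with a density.
\end{remark}

\sect{6. Discussion}

We have determined which copulas force the dependence of a sum to converge regardless of the margins. Tail independence is the exact condition for the copula of the sum. Strong tail independence suffices for $\Phi$-dependence in the absolutely continuous setting, and is exact for univariate groups. In both cases the limit is Gaussian and retains only the covariances between directions of finite variance. This gives the Gaussian $\Phi$-dependence coefficients a meaning outside the Gaussian copula model.

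Some limitations should be noted. We do not prove necessity of Definition 2 for groups of higher dimension, we give no rates, and serial dependence is not covered. The counterexamples use margins with very irregular tails. They do not exclude convergence for a tail dependent copula with particular margins, such as regularly varying ones.

\sect{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bai, Z. and Hsing, T. (2005). The broken sample problem. \emph{Probab. Theory Related Fields} 131, 528--552.
\item Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2442--2485.
\item Barron, A. R. (1986). Entropy and the central limit theorem. \emph{Ann. Probab.} 14, 336--342.
\item Beare, B. K. (2010). Copulas and temporal dependence. \emph{Econometrica} 78, 395--410.
\item Bergstr\"om, H. (1951). On asymptotic expansions of probability functions. \emph{Skand. Aktuarietidskr.} 34, 1--34.
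\item Bhattacharya, R. N. and Ranga Rao, R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.
\item Bobkov, S. G., Chistyakov, G. P. and G\"otze, F. (2013). Convergence to stable laws in relative entropy. \emph{J. Theoret. Probab.} 26, 803--818.
\item Chang, Y. and Chen, Q. (2024). On the maximal correlation of some stochastic processes. arXiv:2411.17109.
\item De Keyser, S. and Gijbels, I. (2023). Parametric dependence between random vectors via copula-based divergence measures. arXiv:2302.13611.
\item Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.
\item Ibragimov, I. A. and Linnik, Yu. V. (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.
\item Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.
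\item Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory. \emph{IEEE Trans. Inform. Theory} 52, 4394--4412.
\item Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.
\item Prokhorov, Yu. V. (1952). A local theorem for densities. \emph{Dokl. Akad. Nauk SSSR} 83, 797--800.
\item Resnick, S. and Greenwood, P. (1979). A bivariate stable characterization and domains of attraction. \emph{J. Multivariate Anal.} 9, 206--221.
\item Sibuya, M. (1960). Bivariate extreme statistics, I. \emph{Ann. Inst. Statist. Math.} 11, 195--210.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
\end{list}}

\clearpage
\noindent{\Large\textbf{Appendix}}

\sect{Proof of Theorem 1}

Clearly (b) implies (c). The first three steps show that (a) implies (b), and the last two that (c) implies (a).

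\step{Monotone functions of a tail independent pair}
Let $U,V$ be as in Definition 1. Let $f_n,g_n$ be monotone functions on $(0,1)$ that are bounded in $L^2$ and tend to zero pointwise. We claim that
\begin{equation}\label{eq:mono}
\E|f_n(U)g_n(V)|\to0.
\end{equation}
For monotone $f$ and $i\ge1$, put $\alpha_i(f)=2^{-i/2}\big(|f(2^{-i-1})|+|f(1-2^{-i-1})|\big)$. For $t\le1/4$ we have $|f|\ge|f(t)|$ on $(t/2,t)$ or on $(t,2t)$, and similarly near $1$. Hence $\sum_i\alpha_i(f)^2\le K\int f^2$. Moreover, $|f(u)|\le2^{i/2}\alpha_i(f)$ if $2^{-i-1}<u^*\le2^{-i}$. Therefore
\[
\E|f_n(U)g_n(V)|\le\sum_{i,j}\theta_{ij}\alpha_i(f_n)\alpha_j(g_n),\qquad\theta_{ij}=2^{(i+j)/2}\,\Prob(U^*\le2^{-i},V^*\le2^{-j}).
\]
Now $\theta_{ij}\le2\cdot2^{-|i-j|/2}$, and by tail independence $\theta_{ij}$ tends to zero along every diagonal. So $(\theta_{ij})$ is a compact operator on the square summable sequences. As $(\alpha_i(f_n))_i$ tends weakly to zero, \eqref{eq:mono} follows.

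\step{Replacing a small fraction of the sample}
Let $\Y$ consist of the standardized components of finite variance, and let $J$ be the set of the other indices. Work in the coordinates $x=(y,(x_i)_{i\in J})$, and put $\widetilde Q=\mathrm{Law}(\Y)\otimes\bigotimes_{i\in J}P_i$. Fix a vector $u$ and consider the test functions
\[
h(x)=e^{\im\langle u,y\rangle/\sqrt n}\prod_{i\in J}\one\{x_i\le s_i\}.
\]
It suffices to prove that $\int h\,d(P^n-\widetilde Q^n)\to0$ uniformly in the $s_i$. Indeed, $\W_n$ and the probability integral transforms of the $S_{n,i}$, $i\in J$, then converge jointly to a normal vector and independent uniform variables. This limit has continuous margins, so the copulas converge uniformly.

Fix $m\ge2$ and put $N=\lfloor n/m\rfloor$. Replace $N$ observations by independent draws from $\widetilde Q$. For a single $i\in J$, this resamples $N$ terms of $S_{n,i}$. We bound the probability that $\one\{S_{n,i}\le s_i\}$ changes, following Peres (2004).

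Form $m$ disjoint blocks of $N$ terms, and pair each block sum with an independent copy. Given the unordered pairs and the remaining terms, $S_{n,i}$ is a constant plus $\sum_{j\le m}\varepsilon_jw_j$, with $w_j\ge0$ and independent random signs $\varepsilon_j$. Thus $g=2\cdot\one\{S_{n,i}\le s_i\}-1$ is monotone in the signs. Flipping $\varepsilon_j$ changes it with conditional probability $|\E[g\varepsilon_j]|$, and by Bessel's inequality these numbers sum to at most $\sqrt m$. By symmetry, resampling one block changes $g$ with probability at most $m^{-1/2}$. The exponential factor in $h$ changes by at most $Km^{-1/2}$ in $L^1$. Hence, with $K$ independent of $m$,
\begin{equation}\label{eq:buffer}
\Big|\int h\,d(P^n-P^{n-N}\widetilde Q^N)\Big|\le Km^{-1/2}.
\end{equation}

\step{Replacing the other observations one at a time}
The measure $P^{n-N}\widetilde Q^N-\widetilde Q^n$ is a sum of $n-N$ terms, each a convolution of $(P-\widetilde Q)\widetilde Q^N$ with a law. A translate of $h$ is again a test function, up to a factor of modulus one. It thus remains to show, for fixed $m$ and arbitrary $s_i=s_i(n)$, that
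\begin{equation}\label{eq:one}
\int h\,d\big((P-\widetilde Q)\widetilde Q^N\big)=o(1/n).
\end{equation}
Put $\varphi_0(y)=e^{\im\langle u,y\rangle/\sqrt n}$, and $\varphi_i(x)=\Prob(S_{N,i}\le s_i-x)$ for $i\in J$. Evaluate these at $\Y$ and $X_i$, and put $\psi_i=\varphi_i-\E\varphi_i$. The integral in \eqref{eq:one} has modulus at most
\[
\Big|\E\prod_i\varphi_i-\prod_i\E\varphi_i\Big|\le K\sum_{i\ne j}\E|\psi_i\psi_j|,
\]
with indices in $J\cup\{0\}$. To see the inequality, expand the product in the bounded variables $\psi_i$; the linear terms vanish.

Let $i\in J$. The variables $\psi_i(X_i^{(\ell)})$, $\ell\le N+1$, are the projections of $\one\{S_{N+1,i}\le s_i\}$ on orthogonal subspaces, so $\E\psi_i^2\le1/N$. As $X_i$ has infinite variance, $\sup_s\Prob(|S_{N,i}-s|\le M)=o(N^{-1/2})$ for every fixed $M$ (Esseen, 1968). This bounds the oscillation of $\psi_i$ on $[-M,M]$. Since $\E\psi_i=0$, for $|x|\le M$ we get
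\[
\sqrt N\,|\psi_i(x)|\,\Prob(|X_i|\le M)\le o(1)+\Prob(|X_i|>M)^{1/2}.
\]
As $M$ is arbitrary, the monotone functions $\sqrt n\,\psi_i$ tend to zero pointwise. They are also bounded in $L^2$. By \eqref{eq:mono}, $n\E|\psi_i\psi_j|\to0$ for distinct $i,j\in J$. Furthermore, $\sqrt n|\psi_0|$ is dominated by a fixed square integrable variable, so $n\E|\psi_0\psi_i|\to0$. This proves \eqref{eq:one}. Letting $m\to\infty$ in \eqref{eq:buffer} gives (b).

\step{A construction of margins}
The following construction is used again for Theorem 3. A \emph{step} with threshold $t$ and height $b>0$ is the function $b\one\{u>t\}$ if $t>1/2$, and $-b\one\{u<t\}$ if $t<1/2$. We take $X_i=g_i(U_i)$, where $g_i$ is the identity plus a sum of steps. At stage $j=2,3,\dots$ we add finitely many steps with $0<t^*<\tau_j$, where $\tau_2=1/4$ and $\tau_j\downarrow0$. Then $g_i$ is finite and strictly increasing, $X_i$ has a density, and $\X$ has copula $C$. Let $\X^{[j]}$ be the bounded vector obtained after stage $j$.

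At stage $j$, we may prescribe any finite set of thresholds with $0<t^*<\tau_j$, and any sufficiently large horizon $n_j$. In coordinate $i$, add these steps one after another. End with a \emph{leading step} at $1-p_{ij}$, where $p_{ij}=\tau_jj^{-i}$, and require $n_jp_{ij}\ge j$ for all $i$. Let each height exceed $2n_j$ times the supremum norm of the function built before it. Take the leading heights $b$ so large that $b^2p_{ij}\ge j$, and that the correlations of $\X^{[j]}$ are within $1/j$ of those of the leading steps. Then the following hold.
\begin{enumerate}
\item[(i)] The sum of $n_j$ copies of $X_i^{[j]}$ determines the number of observations beyond each threshold of stage $j$. To read these off, divide by the largest height, round, subtract, and repeat.
\item[(ii)] The leading steps have correlations $O(j^{-1/2})$, so the correlation matrix of $\X^{[j]}$ tends to $\mathbf I$. The sum in (i), divided by the leading height, is within $1/2$ of a binomial count. By Lindeberg's theorem, these $q$ sums, suitably standardized, converge to $\N(\mathbf0,\mathbf I)$ as $j\to\infty$.
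\item[(iii)] Every $X_i$ has infinite variance.
\end{enumerate}
We have $\X=\X^{[j]}$ outside an event of probability at most $2q\tau_{j+1}$, under $C$ as well as under independence. We choose $\tau_{j+1}$ last, so small that the laws of the sums of $\X$ and of $\X^{[j]}$ differ by at most $1/j$ in norm, at the finitely many horizons used in stage $j$. By (ii), $C_{n_j}$ then converges to the independence copula.

\step{Necessity of tail independence}
Suppose that (a) fails. Then there are a pair of components, a corner and $\eta>0$ such that the square of side $p$ in that corner has probability at least $\eta p$, for arbitrarily small $p$. Use the construction unchanged for odd $j$. For even $j$, take such a $p<\tau_j$, place the leading steps of these two components at the inner edges of this square, and require $n_jp\ge j$. The two steps have correlation at least $\eta-p$ in absolute value. Along a subsequence of even $j$, the two standardized sums therefore converge to a normal law with nonzero correlation. Along odd $j$ the copulas tend to independence. So (c) fails. \hfill$\qedsymbol$

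\sect{Proof of Theorem 2}

\step{A bound for $k$-sample averages}
Put $s=1+1/k$. For a random variable $g$, let $[g]_2=\|g\|_{L^2}$ and
\[
[g]_a=\sup_{t>0}\,t\,\Prob(|g|>t)^{(a-1)/a}\qquad(a\ge3).
\]
These quasi-norms do not increase with $a$. Let $\xi_1,\dots,\xi_k$ be independent, let $f(\xi_1,\dots,\xi_k)$ have mean zero, and put $f_A=\E[f\mid\xi_i,i\in A]$. Given $N$ independent copies of $(\xi_1,\dots,\xi_k)$, let $\bar f_N$ be the average of $f(\xi_1^{(\ell_1)},\dots,\xi_k^{(\ell_k)})$ over all $N^k$ choices of indices. We claim that, with $K$ depending only on $k$,
\begin{equation}\label{eq:avg}
\|\bar f_N\|_{L^s}\le\frac1{\sqrt N}\sum_{i=1}^k\|f_{\{i\}}\|_{L^2}+\frac KN\sum_{|A|\ge2}[f_A]_{|A|}.
\end{equation}

Use the Hoeffding decomposition $f=\sum_{A\ne\emptyset}f^A$, where $f^A=\sum_{B\subset A}(-1)^{|A\setminus B|}f_B$ is centered in each of its $a=|A|$ variables. The average of $f^A$ has $L^2$-norm $N^{-a/2}\|f^A\|_{L^2}$, which settles $a\le2$.

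Let $a\ge3$ and $p=a/(a-1)\in(s,2)$. The terms of $f^A$ with $|B|\le1$ are annihilated by centering in each variable. So $f^A$ is the centered version of $g=\sum_{B\subset A,|B|\ge2}(-1)^{|A\setminus B|}f_B$, and $[g]_a\le K\sum_{|B|\ge2}[f_B]_{|B|}$. By scaling, assume $[g]_a=1$. Split $g$ into its parts on $\{|g|\le N^{a-1}\}$ and on the complement, and center both in each variable. Take $r=2$ for the first part and $r=s$ for the second. From $\Prob(|g|>t)\le t^{-p}$, each part has $L^r$-norm at most
\[
KN^{(a-1)(1-p/r)}=KN^{a-1-a/r}.
\]
The inequality of von Bahr and Esseen (1965) states that $\E|\sum_\ell V_\ell|^r\le2\sum_\ell\E|V_\ell|^r$ for independent centered $V_\ell$ and $1\le r\le2$. Applied to the $a$ indices in turn, it shows that averaging multiplies the $L^r$-norm by at most $2^aN^{a/r-a}$. Both parts thus contribute at most $K/N$, which proves \eqref{eq:avg}.

\step{Censoring the centre of each group}
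Take $M$ so large that $\Prob(|\X_i|\le M)\ge1/2$ for all $i$. Let $\xi_i=\X_i$ if $|\X_i|>M$, and let $\xi_i$ be a fixed symbol otherwise. Write $r_A$ and $\varrho_A$ for the likelihood ratios, of $P$ against $Q$, of $(\X_i)_{i\in A}$ and of $(\xi_i)_{i\in A}$. We claim that, under $Q$,
\begin{equation}\label{eq:cens}
[\varrho_A-1]_{|A|}\to0\quad\text{as }M\to\infty,\qquad|A|\ge2.
\end{equation}

For fixed $\tau$ and large $M$, the event $E_B=\{|\X_i|>M\text{ for all }i\in B\}$ forces $(\U_i)_{i\in B}\in T_B(\tau)$. Hence $[r_B\one_{E_B}]_{|B|}\le\Delta_B(\tau)$ for $|B|\ge2$. When $|B|\ge3$, this follows by applying Definition 2 to the sets $E_B\cap\{r_B>t\}$. Now consider the set on which the uncensored groups in $A$ are exactly those in $B$. There $\varrho_A\le2^kr_B$, and if $B\ne\emptyset$ the set has probability tending to zero. This handles $|B|\ge2$, and also $|B|=1$, where $r_B=1$. For $B=\emptyset$, $\varrho_A$ is a constant tending to one. This proves \eqref{eq:cens}.

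The same argument applies to $\Z$ in place of $\X$. Indeed, $\Z_i$ is an affine function of $\X_i$, so a large $|\Z_i|$ forces a large $|\X_i|$. The bounds in Definition 2 pass to $\Z$ by taking preimages, or by Jensen's inequality for pairs.

Given laws $\beta_i$ on $\R^{d_i}$, replace each censored $\X_i$ by an independent draw from $\beta_i$. This turns $P$ into a law $P^\beta$, and $Q$ into a product law $Q^\beta$. Put $f=\varrho_{\{1,\dots,k\}}-1$, so that $f_{\{i\}}=0$. The density of $(P^\beta-Q^\beta)(Q^\beta)^{N-1}$ with respect to $(Q^\beta)^N$ is the conditional expectation, under independence, of $f(\xi^{(1)})$ given the sum of the $N$ modified observations. Permuting the observations separately in each group preserves their joint law and this sum. So $f(\xi^{(1)})$ may be replaced by $\bar f_N$. By \eqref{eq:avg} and \eqref{eq:cens},
\begin{equation}\label{eq:small}
\sup_{N\ge1}N\big\|(P^\beta-Q^\beta)(Q^\beta)^{N-1}\big\|_s\le\epsilon(M),
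\end{equation}
where $\epsilon(M)\to0$ as $M\to\infty$, uniformly in $\beta$.

\step{Convergence in total variation}
By Corollary \ref{cor:crit}, we must show that $n\|(P_Z-Q_Z)Q_Z^n\|\to0$. In this step we rename $\Z$ as $\X$, so that every $P_i$ is heavy. Fix a large $M$. Let $\beta_i$ be $P_i$ conditioned on $\{|x|\le M\}$, with mean $\bar x_i$. Then $Q^\beta=Q$. In view of \eqref{eq:small}, it suffices to prove that
\begin{equation}\label{eq:bulk}
\|(P-P^\beta)Q^n\|=o(1/n).
\end{equation}

In group $i$, write $\delta_x=\omega_i(x)+\rho_i(x)$, where $\rho_i(x)=(\delta_x-\beta_i)\one\{|x|\le M\}$. The $\omega_i(x)$ are probability measures, and
\[
P-P^\beta=\sum_{B\ne\emptyset}\E\Big[\bigotimes_{i\in B}\rho_i(\X_i)\otimes\bigotimes_{i\notin B}\omega_i(\X_i)\Big].
\]
Convolve with $Q^n=\bigotimes_iP_i^n$. By Lemma \ref{lem:smooth}, each factor $\rho_i$ contributes $o(n^{-1/2})$, uniformly in $\X_i$. The terms with $|B|\ge2$ are therefore $o(1/n)$.

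Consider $B=\{1\}$; the other singletons are alike. Put $v_i(x)=(x-\bar x_i)\one\{|x|\le M\}$, with components $v_{im}$. With unit vectors $e_m$, the measure
\[
\rho_1(x)-\sum_mv_{1m}(x)(\delta_{e_m}-\delta_0)
\]
has zero mass and zero mean, so it contributes $o(1/n)$ by Lemma \ref{lem:smooth}. What remains is
\[
\sum_m(\delta_{e_m}-\delta_0)\otimes G_m,\qquad G_m=\E\Big[v_{1m}(\X_1)\bigotimes_{i\ge2}\omega_i(\X_i)\Big].
\]
The first factor contributes $o(n^{-1/2})$. The measure $G_m$ arises, as in the previous step, from the function
\[
f=\varrho_{\{2,\dots,k\}}\,\E_P[v_{1m}(\X_1)\mid\xi_2,\dots,\xi_k].
\]
It has mean zero under $Q$, and $|f_A|\le2M\varrho_A$ for $A\subset\{2,\dots,k\}$. In particular the $f_{\{i\}}$ are bounded. By \eqref{eq:avg} and \eqref{eq:cens}, the convolution of $G_m$ with $\bigotimes_{i\ge2}P_i^n$ has norm $O(n^{-1/2})$. This proves \eqref{eq:bulk}, and hence \eqref{eq:main} and the statement on bounded $\D_\Phi$.

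\step{Convergence of the mutual information}
We return to the full vector $\X$. By \eqref{eq:LR} and Fatou's lemma, $\liminf I(\bS_n)\ge-\frac12\log\det\bR$. For the upper bound, we use that the mutual information of a law is at most its Kullback--Leibler divergence from \emph{any} product law.

Fix $M$ such that $\epsilon(M)\le1/(4e)$ and $\Prob(|\X_i|\le M\text{ for all }i)>0$. Now let $\beta_i$ be the \emph{normal} law with the mean $\bar x_i$ and the covariance of $P_i$ conditioned on $\{|x|\le M\}$. Prokhorov's theorem, applied given the censored sample, yields $\|(Q^\beta)^n-Q^n\|\to0$. By \eqref{eq:small}, Lemma \ref{lem:series} and H\"older's inequality, every Borel set $B$ satisfies
\begin{equation}\label{eq:holder}
(P^\beta)^n(B)\le2\,\big((Q^\beta)^n(B)\big)^{1-1/s}.
\end{equation}

Choose a set $E\subset\{|x_i|\le M\text{ for all }i\}$ with $P(E)>0$ on which the density of $\X$ is bounded. Let $\Omega_n$ be the event that at least $nP(E)/2$ observations lie in $E$. Even given any one observation, its complement has probability at most $Ke^{-\kappa n}$.

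Put $\mathbf V_n=\sum_{\ell\le n}(v_i(\X_i^{(\ell)}))_{i\le k}$, with $v_i$ defined as above. This is a sum of bounded centered vectors, and $\bS_n-\mathbf V_n$ is a function of the censored sample. Condition on the censored sample and on which observations lie in $E$. On $\Omega_n$, the conditional density of $\mathbf V_n$ is at most $Kn^{-q/2}$, by the local limit theorem for bounded densities (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). Under $P^\beta$, the vector $\mathbf V_n$ is replaced by a centered normal vector. On $\Omega_n$, all eigenvalues of its conditional covariance matrix are of order $n$. Its density on the ball of radius $t\sqrt n$ is thus at least $\kappa n^{-q/2}e^{-Kt^2}$. Together with Hoeffding's inequality for $\mathbf V_n$, this gives, for all $t\ge0$,
\[
\Prob(\bS_n\in B,\ \Omega_n)\le Ke^{-\kappa t^2}+Ke^{Kt^2}(P^\beta)^n(B).
\]
Insert \eqref{eq:holder} and optimize over $t$. For some $\alpha\in(0,1)$ and all large $n$, we obtain
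\[
\Prob(\bS_n\in B\mid\Omega_n)\le K\big((Q^\beta)^n(B)\big)^\alpha.
\]
So this conditional law has a density $L_n'$ with respect to $(Q^\beta)^n$. Taking $B=\{L_n'>t\}$ shows that $(Q^\beta)^n(L_n'>t)\le(K/t)^{1/(1-\alpha)}$. Hence $L_n'\log L_n'$ is uniformly integrable. The two laws differ from $P^n$ and $Q^n$ by $o(1)$ in norm, so the proof of \eqref{eq:LR} applies to $L_n'$ as well. Since $(Q^\beta)^n$ is a product law,
\[
\limsup_{n\to\infty}I(\bS_n\mid\Omega_n)\le\int\Lambda\log\Lambda\,d\N(\mathbf0,\mathbf I)=-\tfrac12\log\det\bR .
\]

On the complement of $\Omega_n$ we compare with $Q^n$, and bound the divergence of the sum by that of the whole sample. Put $p_n=\Prob(\Omega_n^c)$ and $r=dP/dQ$. Then
\[
p_nI(\bS_n\mid\Omega_n^c)\le\E\Big[\one_{\Omega_n^c}\sum_{\ell\le n}\log r(\X^{(\ell)})\Big]-p_n\log p_n\le Kne^{-\kappa n}\,\E\log^+r(\X)+o(1).
\]
This tends to zero because $I(\X)<\infty$. Finally, by the chain rule, $I$ is a sum of $k-1$ mutual informations between two vectors. Conditioning on $\one_{\Omega_n}$ lowers each of them by at most the entropy of $\one_{\Omega_n}$. Hence
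\[
I(\bS_n)\le(1-p_n)I(\bS_n\mid\Omega_n)+p_nI(\bS_n\mid\Omega_n^c)+o(1),
\]
which completes the proof. \hfill$\qedsymbol$

\sect{Proof of Theorem 3}

\step{Sufficiency}
Assume (a). The density $c_n(u)$ is $L_n$ evaluated at the marginal $u_i$-quantiles of $\bS_n$. For the components of finite variance, the standardized quantiles converge to the normal ones. By Theorem 2 and \eqref{eq:LR}, $c_n$ converges in measure to the Gaussian copula density with matrix $\widetilde\bR$. By Scheff\'e's lemma it converges in $L^1$. This copula has $\Phi$-dependence $\D_\Phi^\N(\bR)$, so (b), (c) and (d) follow.

\step{Events that detect dependence in the corners}
Suppose that $\Delta_A(\tau)$ does not tend to zero. Consider a sample $\U^{(1)},\dots,\U^{(n)}$. Call an event a \emph{$\tau$-event} if it is almost surely determined by the numbers of observations, in each coordinate separately, beyond finitely many thresholds $t$ with $0<t^*<\tau$. We claim that there is $\eta_0>0$ with the following property. For every $\tau$, there are arbitrarily large $n$ and $\tau$-events whose probabilities under $C$ and under independence differ by at least $\eta_0$. If $a=2$, any $\eta_0<1$ will do.

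Let $a=2$. By dominated convergence, $\Delta_A(\tau)=\infty$ for all $\tau$. Discretize both coordinates by thresholds with $t^*<\tau$. The singular value decomposition gives centered orthonormal step functions $f_m$ and $g_m$ of the two coordinates, with $\E f_mg_{m'}=\sigma_m\one\{m=m'\}$ and $0\le\sigma_m\le1$. The Pearson dependence $\chi=\sum_m\sigma_m^2$ of the discretized pair is as large as we please for fine partitions, by martingale convergence and Fatou's lemma. As in Jiao et al.\ (2025), consider
\[
T_n=\sum_m\sigma_m\Big(\frac1{\sqrt n}\sum_\ell f_m(\U^{(\ell)})\Big)\Big(\frac1{\sqrt n}\sum_\ell g_m(\U^{(\ell)})\Big).
\]
Its limit law has mean $\chi$ and variance at most $2\chi$ under $C$, and mean zero and variance $\chi$ under independence. By Chebyshev's inequality, the two probabilities of the $\tau$-event $\{T_n>\chi/2\}$ differ by at least $1-12/\chi-o(1)$.

Let $a\ge3$. There is $\eta>0$ such that each $T_A(\tau')$ contains a set $B$ with $\mu_A(B)>\eta\,\pi_A(B)^{1/a}$. By approximation, take $B$ to be a finite union of closed boxes in the interior of the cube. Put $n=\lfloor w\,\pi_A(B)^{-1/a}\rfloor$ for a fixed $w>0$. This $n$ is as large as we please if $\tau'\le\tau$ is small. Consider the $\tau$-event that $(U_i^{(\ell_i)})_{i\in A}\in B$ for some indices $\ell_i\le n$. Under independence its probability is at most $n^a\pi_A(B)\le w^a$. Under $C$, taking equal indices shows that it is at least $1-e^{-n\mu_A(B)}\ge1-e^{-\eta w/2}$. For small $w$ the difference is positive, which proves the claim.

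\step{Necessity}
Use the construction in the proof of Theorem 1. At stage $j$, choose $n_j$ and the thresholds from the claim with $\tau=\tau_j$. By (i), the $\tau_j$-event is determined by the sum of $n_j$ copies of $\X^{[j]}$.

The vector $\X^{[j]}$ is bounded and has a density, and by (ii) its correlation matrix tends to $\mathbf I$. By Prokhorov's theorem we can therefore choose a second horizon $n_j'>n_j$ at which the law of its sum is within $o(1)$ of the product of its margins, as $j\to\infty$. Choose $\tau_{j+1}$ after both horizons. The resulting margins have densities and infinite variances, and
\[
\liminf_{j\to\infty}\|P^{n_j}-Q^{n_j}\|\ge2\eta_0,\qquad\|P^{n_j'}-Q^{n_j'}\|\to0,
\]
while $C_{n_j}$ tends to the independence copula. Since $\|P^n-Q^n\|=\int|c_n-1|$, statement (b) fails. By \eqref{eq:facts}, so do (c) and (d). If $a=2$, take $\eta_0=1-1/j$ at stage $j$. Then $\|P^{n_j}-Q^{n_j}\|\to2$, and the last assertion follows from \eqref{eq:facts}. \hfill$\qedsymbol$

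\end{document}
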